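\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Evaluating Generative Models Without Their Weights:\\
An Impossibility Theorem for Perturbation-Tolerant Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two generative models can be ranked in Wasserstein distance, up to a factor of $3$, from a test set whose size does not depend on the dimension. This guarantee assumes that the evaluator knows both models completely. Real evaluators work through an interface that returns samples, likelihoods, or other statistics.

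We prove that no interface suffices. We allow the owners of the two models to see the test set, use unlimited computation, and answer arbitrary questions over any number of rounds. For models on $n$-bit strings, every constant approximation factor requires $2^{n^{\Omega(1)}}$ test points or bits of answers, even at constant additive error. At polynomial cost, the best factor is polynomial in $n$. The hard models are log-linear, and for constant factors the cost is a fixed power of their number of parameters. The obstruction applies to every metric that tolerates small perturbations of the outputs and penalizes outputs that are far from the data. In contrast, total variation is cheap to evaluate, and a tolerant comparison is possible when both models stay close to a public base model.
\end{abstract}

\section{Introduction}
Statistical methods for evaluating generative models mostly belong to two families. Likelihood-based methods, such as perplexity, detect almost any error, but they may treat a one-symbol typo as severely as an unrelated document. Feature-based methods, such as FID \citep{heusel} and kernel distances, forgive small perturbations, but they can miss large errors that their features do not capture. The shortcomings of both are well documented \citep{theis,arora}, and a common response is to report several metrics together \citep{franca}.

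The Wasserstein distance has neither defect. It is small when the outputs of a model are slight perturbations of real data, and large when they are far from real data. In high dimension it cannot be estimated from few samples. However, Aiyer, Mansour, Moran, and Shao \citep{amms} showed that ranking is easier than estimating. For every bounded integral probability metric (IPM), $O(1/\varepsilon^2)$ test points suffice to choose the better of two models, up to a factor of $3$ and an additive error $\varepsilon$. This includes the Wasserstein distance on a bounded domain of any dimension.

Their evaluator has a complete description of both distributions. For total variation this is unnecessary, since samples and likelihoods are enough. One may hope that the Wasserstein distance only needs a better interface: a smoothed likelihood, a denoiser, conditional sampling, or some statistic that has not yet been invented. We therefore ask:

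\begin{center}
\textbf{Is there any interface through which generative models can be ranked\\
by a metric that forgives small errors and detects large ones?}
\end{center}

We show that, in the worst case, there is none. To cover all interfaces at once, we place no restriction on the questions put to the owner of a model, and count only the bits in the answers. The owners are honest and cooperative, and they may inspect the test set.

The instances in our proof leave no doubt about which model is better. The ground truth is one of the two models, with a tiny fraction of the bits of each output changed. The two models differ from each other in a quarter of their bits. Even so, no evaluator of moderate cost does noticeably better than a coin flip.

\paragraph{Our Contributions}
Table~\ref{tab} compares total variation with the Wasserstein distance.

\begin{table}[t]
\centering
\caption{Summary of results on $\{0,1\}^n$, at additive error $1/5$}
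\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{4.9cm}|p{3.2cm}|p{6.6cm}|}
\hline
\textbf{Setting} & \textbf{Total variation} & \textbf{Wasserstein distance}\\ \hline
Both models known \citep{amms} & factor $3$ & factor $3$\\ \hline
Any interface, constant factor $c\ge3$ & cost $O(n)$ & cost at least $2^{n^{1/(\log c+O(1))}}$\\ \hline
Any interface, cost $n^A$, $A\ge 2$ & factor $3$ & factor between $n^{\Omega(1/\log A)}$ and $3n$\\ \hline
\end{tabular}
\end{table}

\begin{itemize}
\item \textbf{A Lower Bound for Every Interface.} Ranking two models in Wasserstein distance within any constant factor has stretched-exponential cost, with no limit on the number of rounds (Theorem~\ref{thm:main} and Corollary~\ref{cor:wass}). On log-linear models with $P$ parameters the cost is $P^{\Omega(1)}$. So an interface can save at most a polynomial over disclosing the weights.
\item \textbf{No Choice of Metric Avoids It.} A metric that can be evaluated at polynomial cost either fails to tolerate small perturbations or fails to detect some gross errors (Corollary~\ref{cor:general}).
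\item \textbf{Positive Results.} Total variation is evaluable at linear cost. For every bounded IPM, we also give a cheap comparison of models that have bounded $\chi^2$-divergence from a public base model (Section~\ref{sec:pos}).
\end{itemize}

\subsection{Related Work}
\paragraph{Evaluability and Hypothesis Selection}
The factor $3$ comes from Scheff\'e's test \citep{dl}, and it is optimal for total variation \citep{bkm}. The framework of evaluability is due to \citep{amms}. A follow-up shows that every bounded IPM is either estimable or has optimal factor exactly $3$ \citep{ammsw}. These works count test points and take the candidate models as known. When distributions are available only through samples, the curse of dimensionality for the Wasserstein distance is well known \citep{doba,arora}. Such arguments do not apply to an owner who can compute any function of its model.

\paragraph{Communication and the Earth Mover's Distance}
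A related problem asks two parties to approximate the Wasserstein distance between their own distributions. On $\{0,1\}^n$, factor $c$ requires $\Omega(n/c)$ bits \citep{aik}, by an argument that builds on \citep{kn}; see also \citep{akr}. In our problem that distance is known in advance to be large, and the task is to tell which model is near a third distribution.

\paragraph{Adversarial Examples}
Robust classifiers can exist and yet be hard to find, in the statistical query model or under cryptographic assumptions \citep{blpr,dnv}. Our theorem is a communication analogue. It is unconditional, and it holds although each class distribution is known exactly to one of the parties.

\paragraph{Techniques}
Our domain is a large-alphabet version of the short code of Barak et al.\ \citep{short}. As in their work, its geometry follows from the optimal testing of Reed--Muller codes \citep{bkssz}. Lemma~\ref{lem:comm} is a Gaussian form of the gap-$\ell_\infty$ lower bound \citep{ss,bjks}, close in spirit to \citep{bgmnw}. Its proof uses the Pythagorean property of protocols from \citep{bjks} and a Fisher information bound of the kind used in \citep{bho}. The new ingredient is the construction of the models and the ground truth, which turns evaluation into a problem of this type.

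\section{Problem Setup}
Let $\cX=\{0,1\}^n$, and let $d(x,y)$ be the fraction of positions in which $x$ and $y$ differ. A model is a distribution on $\cX$. We write $q_1,q_2$ for the candidates and $q^\star$ for the ground truth. For $1\le p\le\infty$, the Wasserstein distance $W_p(q,q^\star)$ is the least $L_p$ norm of $d(x,y)$ over all couplings of $q$ and $q^\star$. Logarithms written $\log$ are in base $2$.

\begin{definition}[Evaluation Protocol]
Owner $1$ knows $q_1$ and owner $2$ knows $q_2$. Both see a test set of $m$ IID points from $q^\star$ and a shared random string. They exchange at most $B$ bits in any number of rounds. Each message is an arbitrary measurable function of what its sender knows. The output, an index in $\{1,2\}$, is a function of the messages, the test set, and the random string. The \emph{cost} is $\max\{m,B\}$.
\end{definition}

This definition includes an outside evaluator who questions the owners. Each question is determined by the test set, the random string, and the earlier answers, so the owners can compute it themselves. Questions may therefore be arbitrarily long. In particular, the definition covers finite-precision scores and likelihoods, conditional samples, denoiser calls, and discriminators trained on generated samples.

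\begin{definition}[Evaluability at a Given Cost]
A metric $f$ is \emph{$(c,\varepsilon)$-evaluable at cost $N$} if some protocol of cost at most $N$, for all $q_1,q_2,q^\star$, outputs with probability at least $2/3$ an index $i$ such that
\[
f(q_i,q^\star)\le c\cdot\min_{j}f(q_j,q^\star)+\varepsilon .
\]
\end{definition}

If $B$ is unrestricted, this is the guarantee of $c$-weak evaluability in \citep{amms}, at a fixed accuracy and confidence. Our lower bound holds on a narrow set of inputs.

\begin{definition}[Clear Instance]
A triple $(q_1,q_2,q^\star)$ is a \emph{$\rho$-clear instance with answer $b$} if
\begin{enumerate}
\item $W_\infty(q_b,q^\star)\le\rho$, and
\item there are sets $E_1,E_2\subseteq\cX$ with $q_1(E_1),q_2(E_2)\ge0.99$ and $d(x,y)\ge1/4$ for all $x\in E_1$, $y\in E_2$.
\end{enumerate}
\end{definition}

Finally, a \emph{log-linear family with $P$ parameters} is given by a fixed set $\cX_0\subseteq\cX$ and a fixed feature map $\phi:\cX_0\to\R^P$. Its members are the models $q(x)\propto\exp\ip{\alpha}{\phi(x)}$ on $\cX_0$, for $\alpha\in\R^P$.

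\section{Perturbation-Tolerant Metrics}\label{sec:main}
\subsection{The Lower Bound}
In the following theorem, $k$ determines the cost and $r$ determines the size of the perturbation.

\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $k_0$ with the following property. Let $k\ge k_0$ and $1\le r\le k/16$ be integers, and let
\[
n\ \ge\ C\,k\,16^r\sum_{i\le r}\binom ki,\qquad \rho\ \ge\ C\,2^{-r}.
\]
For every protocol of cost at most $2^{k/8}$, there is a $\rho$-clear instance on $\{0,1\}^n$ whose answer it finds with probability at most $\frac12+2^{-k/8}$. The two models can be taken from a fixed log-linear family with at most $2^{Ck8^r}$ parameters.
\end{theorem}

\begin{corollary}\label{cor:wass}
Let $1\le p\le\infty$. There are absolute constants $C',\beta>0$ such that the following hold.
\begin{enumerate}
\item For every $c\ge1$ and all large $n$, $W_p$ is not $(c,1/5)$-evaluable at cost $2^{n^{1/(\log c+C')}}$.
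\item For every $A\ge2$ and all large $n$, $W_p$ is not $(n^{\beta/\log A},1/5)$-evaluable at cost $n^A$.
\item For every $c\ge1$, there are log-linear families with arbitrarily many parameters $P$ such that $W_p$ is not $(c,1/5)$-evaluable at cost $P^{\beta/c^3}$, even if both candidates belong to the family.
\end{enumerate}
\end{corollary}

Only two properties of the Wasserstein distance matter here.

\begin{definition}[Tolerant and Discerning Metrics]
Let $f$ be a nonnegative evaluation metric defined for every $n$. It is \emph{tolerant} if for every $\tau>0$ there is $\rho>0$, independent of $n$, such that $W_\infty(q,q^\star)\le\rho$ implies $f(q,q^\star)\le\tau$. It is \emph{$\varepsilon_0$-discerning} if $f(q,q^\star)\ge\varepsilon_0$ whenever $q$ and $q^\star$ give mass at least $0.99$ to two sets at distance at least $1/5$ from each other.
\end{definition}

\begin{corollary}\label{cor:general}
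Let $f$ be tolerant and $\varepsilon_0$-discerning, with $\varepsilon_0>0$. For every $c\ge1$ there is $\beta>0$ such that, for all large $n$, $f$ is not $(c,\varepsilon_0/2)$-evaluable at cost $2^{n^\beta}$.
\end{corollary}

This covers the L\'evy--Prokhorov distance. It also covers every Euclidean Wasserstein distance on the unit ball of $\R^n$, since the map $x\mapsto x/\sqrt n$ turns $d$ into $\sqrt d$. The familiar evaluable metrics each lack one of the two properties. Total variation is discerning but not tolerant. A kernel distance with a bounded, uniformly Lipschitz feature map is tolerant but not discerning.

\subsection{Proof Construction}\label{sec:constr}
Fix $k$ and $r$ as in Theorem~\ref{thm:main}, and set
\[
D=2^k,\qquad L=2^r,\qquad \lambda=\sqrt{8kL},\qquad \theta=8L,\qquad V=520\,kL^3,\qquad \Sigma=\F_2^{2V}.
\]

\paragraph{The Domain}
Let $\Omega$ be the set of affine subspaces of $\F_2^k$ of dimension $k-r$, which we call \emph{flats}. For $a:\F_2^k\to\Sigma$, define $x_a\in\Sigma^\Omega$ by
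\[
x_a(\omega)=\sum_{s\in\omega}a(s).
\]
Let $G$ be the $\F_2$-linear space of all $x_a$, and let $|x|$ be the fraction of nonzero coordinates of $x$. A \emph{move in direction $s\in\F_2^k$} adds a common element of $\Sigma$ to all coordinates $\omega\ni s$. It changes at most a $1/L$ fraction of the coordinates. Conversely, nearby points are connected by few moves.

\begin{lemma}\label{lem:moves}
There is an absolute constant $\kappa\in(0,1/8]$ such that any $x,y\in G$ with $|x-y|<\kappa$ differ by at most $4L|x-y|$ moves.
\end{lemma}

The next lemma lets us work in $G$ and pass to binary strings at the end.

\begin{lemma}\label{lem:embed}
For $n$ and $\rho$ as in Theorem~\ref{thm:main}, there is an injection $\iota:G\to\{0,1\}^n$ such that $|x-y|\le1/L$ implies $d(\iota x,\iota y)\le\rho$, and $|x-y|\ge\kappa$ implies $d(\iota x,\iota y)\ge1/4$.
\end{lemma}

\paragraph{The Models}
The \emph{cells} of $x\in G$ are the pairs $(\omega,x(\omega))$ for $\omega\in\Omega$. Let $\phi(x)\in\R^{\Omega\times\Sigma}$ be the unit vector that equals $|\Omega|^{-1/2}$ on these cells and $0$ elsewhere. Let $\Gamma=(\xi,\gamma_1,\gamma_2)$ consist of three independent standard Gaussian vectors in $\R^{\Omega\times\Sigma}$. Define
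\[
\alpha_b=\theta\xi+\gamma_b,\qquad q_b(x)\propto\exp\big(\lambda\ip{\alpha_b}{\phi(x)}\big)\qquad(b=1,2).
\]
The shared component $\theta\xi$ hides $\gamma_b$ even from owner $b$. On a typical output of $q_b$, the vector $\gamma_b$ is biased upward. This bias is spread over all the cells, so it remains visible after we discard the cells touched by any $L/2$ directions. This is why the two models are far apart.

\begin{lemma}\label{lem:far}
With probability $1-O(2^{-k})$ over $\Gamma$, there are $E_1,E_2\subseteq G$ with $q_1(E_1),q_2(E_2)\ge0.99$ and $|x-y|\ge\kappa$ for all $x\in E_1$, $y\in E_2$.
\end{lemma}

\paragraph{The Ground Truth}
The ground truth takes an output of $q_b$ and makes one move in a random direction $s$. Since $\Sigma$ is large, it can choose a move on whose new cells $\gamma_b$ is so low that the total bias cancels. To describe the result, let $\psi_s(x)$ be $\phi(x)$ with the entries at flats $\omega\ni s$ multiplied by $1-L$. Define
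\[
v_1(s,x)=\lambda\big(\theta\phi(x),\ \psi_s(x),\ 0\big),\qquad
v_2(s,x)=\lambda\big(\theta\phi(x),\ 0,\ \psi_s(x)\big).
\]
The \emph{planted law with answer $b$} is the following law of $(\Gamma,y_1,\dots,y_m)$. Draw $y_1,\dots,y_m$ uniformly from $G$, conditioned on no two of them sharing a cell. Draw $s_1,\dots,s_m$ independently and uniformly from $\F_2^k$. Let $\Gamma$ be an independent standard Gaussian vector plus $\sum_i v_b(s_i,y_i)$.

\begin{lemma}\label{lem:truth}
There are distributions $q^\star_1,q^\star_2$ on $G$, determined by $\Gamma$, such that:
\begin{enumerate}
\item $q_b$ and $q_b^\star$ have a coupling in which the two points always differ by at most one move.
\item If $m\le2^{k/8}$ and $y_1,\dots,y_m$ are IID from $q_b^\star$, then the law of $(\Gamma,y_1,\dots,y_m)$ is within $4m2^{-k}$ in total variation of the planted law with answer $b$.
\end{enumerate}
\end{lemma}

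\paragraph{Why Communication Does Not Help}
An evaluator who holds both weight vectors can compute $\alpha_1-\alpha_2=\gamma_1-\gamma_2$ and try all $D$ directions. The owners cannot, because the $D$ possible shifts $\psi_s(y)$ are almost orthogonal. A short conversation carries little information about most of them.

\begin{lemma}\label{lem:comm}
Let $e_1,\dots,e_D$ be unit vectors with $\sum_s\ip{z}{e_s}^2\le2\|z\|^2$ for all $z$, and let $h,\theta>0$. Run a deterministic $B$-bit protocol on the inputs $\theta\xi+\gamma_1$ and $\theta\xi+\gamma_2$, where $\xi,\gamma_1,\gamma_2$ are independent standard Gaussian vectors. Adding $he_s$ to the input of one fixed party, for an independent uniform $s$, changes the law of the transcript in total variation by at most
\[
2h\,e^{h^2/(2\theta^2)}\sqrt{B/D}.
\]
\end{lemma}

Theorem~\ref{thm:main} follows by removing the planted shifts of $\gamma_b$ one test point at a time. Once they are all removed, nothing depends on $b$. Full proofs are in Appendix~\ref{app:main}.

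\section{Evaluation at Polynomial Cost}\label{sec:pos}
We now describe two ways around the lower bound. The first is to give up tolerance. The following is Scheff\'e's test \citep{dl}, with the bits counted.

\begin{proposition}\label{prop:tv}
Total variation is $(3,\varepsilon)$-evaluable, and $W_1$ is $(3n,\varepsilon)$-evaluable, at cost $O\big((n+\log(1/\varepsilon))/\varepsilon^2\big)$.
\end{proposition}

The second is to restrict the models. Suppose that both are mild reweightings of a public base model $\pi$, as may happen after light fine-tuning. Each owner can then replace its density by the nearest function in a multiple of the test class. The difference of these two functions is a good test.

For a class $\cF$, write $d_\cF(q,q')=\sup_{g\in\cF}|\E_qg-\E_{q'}g|$.

\begin{proposition}\label{prop:base}
Let $\cF\subseteq[-1,1]^\cX$ and $\varepsilon\in(0,1)$. Suppose that $q_1,q_2$ are absolutely continuous with respect to a public model $\pi$, with $\E_\pi(q_i/\pi)^2\le M$. If
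\[
d_\cF(q_1,q_2)\ge\varepsilon\qquad\text{and}\qquad d_\cF(q_b,q^\star)\le\frac{\varepsilon^3}{32M},
\]
then a protocol of cost $n\cdot\mathrm{poly}(M/\varepsilon)$ finds $b$ with probability at least $2/3$.
\end{proposition}

Taking $\cF$ to be the $1$-Lipschitz functions bounded by $1$ solves all $\rho$-clear instances with such models for $\rho\le1/(4000M)$. This radius does not depend on $n$.

\paragraph{Discussion}
When only test points are counted, enlarging the test class can only make an IPM harder to estimate. The cost of ranking through an interface behaves differently. It is small for classes of small fat-shattering dimension, where samples suffice. It is small again for the class of all tests, where likelihoods identify the best test. The Lipschitz functions lie between these two, and for them it is stretched-exponential.

Theorem~\ref{thm:main} is a worst-case statement, and it does not say that existing metrics misrank the models in current use. It says that any general guarantee for a tolerant and discerning metric needs an assumption on the models or on the data. A richer interface cannot replace such an assumption.

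\section{Open Questions}
\paragraph{The Optimal Exponent}
The exponent in Corollary~\ref{cor:wass} decays like $1/\log c$, because Reed--Muller codes of degree $r$ have dimension about $k^r$. We have no matching upper bound. Is there an absolute $\beta>0$ such that every constant factor requires cost $2^{n^\beta}$?

\paragraph{A Characterization for IPMs}
Which test classes give an IPM that is evaluable within a constant factor at polynomial cost? The answer is not monotone in the class, so it cannot be a bound on a shattering dimension alone.

\paragraph{Weaker Assumptions on the Models}
Proposition~\ref{prop:base} loses a factor that depends on $M$ and $\varepsilon$. Can this be replaced by an absolute constant, at a cost polynomial in $n$ for fixed $M$ and $\varepsilon$?

\begin{thebibliography}{99}\small
\bibitem{amms} S.~Aiyer, Y.~Mansour, S.~Moran, and H.~Shao. A theoretical framework for statistical evaluability of generative models. arXiv:2604.05324, 2026.
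\bibitem{ammsw} S.~Aiyer, Y.~Mansour, S.~Moran, H.~Shao, and T.~Waknine. Scale-sensitive shattering: Learnability and evaluability at optimal scale. arXiv:2605.13684, 2026.
\bibitem{aik} A.~Andoni, P.~Indyk, and R.~Krauthgamer. Earth mover distance over high-dimensional spaces. \emph{SODA}, 2008.
\bibitem{akr} A.~Andoni, R.~Krauthgamer, and I.~Razenshteyn. Sketching and embedding are equivalent for norms. \emph{STOC}, 2015.
\bibitem{arora} S.~Arora, R.~Ge, Y.~Liang, T.~Ma, and Y.~Zhang. Generalization and equilibrium in generative adversarial nets (GANs). \emph{ICML}, 2017.
\bibitem{short} B.~Barak, P.~Gopalan, J.~H{\aa}stad, R.~Meka, P.~Raghavendra, and D.~Steurer. Making the long code shorter. \emph{FOCS}, 2012.
\bibitem{bho} L.~P. Barnes, Y.~Han, and A.~\"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{JMLR}, 2020.
\bibitem{bjks} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{JCSS}, 2004.
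\bibitem{bkssz} A.~Bhattacharyya, S.~Kopparty, G.~Schoenebeck, M.~Sudan, and D.~Zuckerman. Optimal testing of Reed--Muller codes. \emph{FOCS}, 2010. arXiv:0910.0641.
\bibitem{bkm} O.~Bousquet, D.~Kane, and S.~Moran. The optimal approximation factor in density estimation. \emph{COLT}, 2019.
\bibitem{bgmnw} M.~Braverman, A.~Garg, T.~Ma, H.~L. Nguyen, and D.~P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}, 2016.
\bibitem{blpr} S.~Bubeck, Y.~T. Lee, E.~Price, and I.~Razenshteyn. Adversarial examples from computational constraints. \emph{ICML}, 2019.
\bibitem{dnv} A.~Degwekar, P.~Nakkiran, and V.~Vaikuntanathan. Computational limitations in robust classification and win-win results. \emph{COLT}, 2019.
\bibitem{dl} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{doba} K.~Do Ba, H.~L. Nguyen, H.~N. Nguyen, and R.~Rubinfeld. Sublinear time algorithms for earth mover's distance. \emph{Theory of Computing Systems}, 2011.
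\bibitem{franca} A.~Franca and A.~Tong. Hacking generative perplexity: Why unconditional text evaluation needs new metrics. arXiv:2606.08417, 2026.
\bibitem{heusel} M.~Heusel, H.~Ramsauer, T.~Unterthiner, B.~Nessler, and S.~Hochreiter. GANs trained by a two time-scale update rule converge to a local Nash equilibrium. \emph{NeurIPS}, 2017.
\bibitem{kn} S.~Khot and A.~Naor. Nonembeddability theorems via Fourier analysis. \emph{Mathematische Annalen}, 2006.
\bibitem{ss} M.~Saks and X.~Sun. Space lower bounds for distance approximation in the data stream model. \emph{STOC}, 2002.
\bibitem{theis} L.~Theis, A.~van den Oord, and M.~Bethge. A note on the evaluation of generative models. \emph{ICLR}, 2016.
\end{thebibliography}

\appendix
\section{Proofs From Section~\ref{sec:main}}\label{app:main}
Throughout, $k$ is larger than a suitable absolute constant.

\subsection{The Domain}
Let $\mathrm{RM}$ be the space of polynomials $\F_2^k\to\F_2$ of degree at most $k-r-1$. We use two standard facts: every member of $\mathrm{RM}$ sums to zero on every flat, and every nonzero member has at least $2^{r+1}=2L$ nonzero values. We also use the following theorem, stated in our parameters.

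\begin{theorem}[{\citep[Theorem 1]{bkssz}}]\label{thm:rm}
There is an absolute constant $\epsilon_1>0$ such that, if $g:\F_2^k\to\F_2$ differs from the nearest member of $\mathrm{RM}$ in $w$ points, then
\[
\Pr_{\omega\in\Omega}\Big[\sum_{s\in\omega}g(s)=1\Big]\ge\min\Big\{\frac{w}{2L},\ \epsilon_1\Big\}.
\]
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:moves}]
Let $\kappa=\min\{\epsilon_1,1/8\}$ and write $x-y=x_a$. For each linear map $z:\Sigma\to\F_2$, the function $z\circ a$ has a nonzero sum on at most an $|x_a|$ fraction of the flats. Since $|x_a|<\epsilon_1$, Theorem~\ref{thm:rm} gives $g_z:\F_2^k\to\F_2$ with
\[
z\circ a-g_z\in\mathrm{RM},\qquad |\mathrm{supp}\,g_z|\le2L|x_a|\le L/4 .
\]
For any $z,z'$, the function $g_z+g_{z'}+g_{z+z'}$ lies in $\mathrm{RM}$ and has fewer than $2L$ nonzero values, so it is zero. Thus $z\mapsto g_z$ is linear, and there is $a':\F_2^k\to\Sigma$ with $g_z=z\circ a'$ for all $z$.

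Members of $\mathrm{RM}$ sum to zero on flats, so $x_{a'}=x_a$. If $a'(s)\ne0$, then $g_z(s)=1$ for exactly half of the maps $z$. Hence $|\mathrm{supp}\,a'|=2\,\E_z|\mathrm{supp}\,g_z|\le4L|x_a|$. Each point of this support accounts for one move.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
The indicator of a flat is a polynomial of degree $r$. So the incidence matrix of points and flats has $\F_2$-rank at most $\sum_{i\le r}\binom ki$, and
\[
\log|G|\le 2V\sum_{i\le r}\binom ki=1040\,kL^3\sum_{i\le r}\binom ki .
\]
Let $t=\lceil1/\kappa\rceil$. Choose the $n$ bits of $\iota x$ independently, each of the form $\sum_{j=1}^tz_j(x(\omega_j))$, with independent uniform flats $\omega_j$ and independent uniform linear maps $z_j:\Sigma\to\F_2$. The map $\iota$ is linear. For $u\in G$, each bit of $\iota u$ equals $1$ with probability $\frac12\big(1-(1-|u|)^t\big)$.
\begin{itemize}
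\item If $|u|\ge\kappa$, this probability exceeds $0.3$. By Hoeffding's inequality, $d(\iota u,0)<1/4$ has probability at most $e^{-n/200}$.
\item If $|u|\le1/L$, it is at most $t/(2L)$. By the Chernoff bound, $d(\iota u,0)>t/L$ has probability at most $e^{-n/(6L)}$.
\item If $u\neq0$, Lemma~\ref{lem:moves} gives $|u|\ge\min\{\kappa,1/(4L)\}\ge\kappa/L$. So $\iota u=0$ has probability at most $e^{-n\kappa/(2L)}$.
\end{itemize}
We have $n/L\ge (C/1040)\log|G|$. For $C$ large enough, a union bound over $u\in G$ shows that some $\iota$ avoids all these events, and also $t/L\le\rho$.
\end{proof}

\subsection{The Models and the Ground Truth}
For a vector $u$ of the same dimension as $\Gamma$, let $\cE(u)=\exp\big(\ip\Gamma u-\|u\|^2/2\big)$. Completing the square gives, for every nonnegative measurable $F$,
\begin{equation}\label{eq:tilt}
\E[\cE(u)F(\Gamma)]=\E F(\Gamma+u),\qquad \E\,\cE(u)^2=e^{\|u\|^2}.
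\end{equation}
Also, $\cE(u+u')=\cE(u)\cE(u')$ when $u$ and $u'$ are orthogonal. Put
\[
u_1(x)=\lambda\big(\theta\phi(x),\phi(x),0\big),\qquad u_2(x)=\lambda\big(\theta\phi(x),0,\phi(x)\big).
\]
The norm of $u_b(x)$ does not depend on $x$, so $q_b(x)\propto\cE(u_b(x))$.

A uniform flat contains a given point with probability $1/L$. It contains two given points with probability $\frac{D/L-1}{L(D-1)}$. Therefore, for $s\ne s'$,
\begin{equation}\label{eq:gram}
\|\psi_s(x)\|^2=L-1,\qquad \ip{\psi_s(x)}{\psi_{s'}(x)}=-\frac{L-1}{D-1}.
\end{equation}
In particular, $\|u_b(x)\|^2$ and $\|v_b(s,x)\|^2$ are at most $\lambda^2(\theta^2+L)\le V$. Define
\[
w_b(x)=\frac1D\sum_s\cE(v_b(s,x)),\qquad
Z_b=\frac1{|G|}\sum_x\cE(u_b(x)),\qquad
Z'_b=\frac1{|G|}\sum_xw_b(x),
\]
and let $\eta^2=e^V|\Omega|/|\Sigma|$. Since $|\Omega|\le2^{r(k+1)}$ and $|\Sigma|=2^{2V}$, we have $\eta\le2^{-V/4}\le2^{-k}$.

Each coordinate of a uniform point of $G$ is uniform on $\Sigma$. So two independent uniform points share a cell with probability at most $|\Omega|/|\Sigma|$. Each term of $Z_b$ or $Z_b'$ has mean $1$ and second moment at most $e^V$, and the terms of two points that share no cell are independent. Hence
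\begin{equation}\label{eq:Z}
\E(Z_b-1)^2\le\eta^2,\qquad \E(Z'_b-1)^2\le\eta^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:far}]
For $J\subseteq\F_2^k$ with $|J|\le L/2$, let $\phi^J(x)$ be $\phi(x)$ with the entries at flats that meet $J$ set to zero. Then $\sigma_J^2:=\|\phi^J(x)\|^2\ge1-|J|/L\ge1/2$. Define
\[
g_J(x)=\ip{\gamma_1-\gamma_2}{\phi^J(x)}.
\]
Let $E_1$ be the set of $x$ with $g_J(x)>0$ for all such $J$. Let $E_2$ be the set of $x$ with $g_J(x)<0$ for all such $J$.

Suppose that $x\in E_1$, $y\in E_2$, and $|x-y|<\kappa$. By Lemma~\ref{lem:moves}, $x$ and $y$ differ by moves in a set $J$ of at most $L/2$ directions. They agree on all flats that avoid $J$, so $g_J(x)=g_J(y)$, a contradiction.

It remains to bound the masses. Fix $x$. After $\Gamma$ is shifted by $u_1(x)$, the variable $g_J(x)$ is Gaussian with mean $\lambda\sigma_J^2$ and variance $2\sigma_J^2$. It is nonpositive with probability at most $e^{-\lambda^2\sigma_J^2/4}\le e^{-kL}$. There are at most $(D+1)^{L/2}\le e^{kL/2}$ sets $J$. By \eqref{eq:tilt} and a union bound,
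\[
\E\big[Z_1\,q_1(G\setminus E_1)\big]=\frac1{|G|}\sum_x\E\big[\cE(u_1(x))\mathbf 1\{x\notin E_1\}\big]\le e^{-kL/2}\le e^{-k}.
\]
By Markov's inequality and \eqref{eq:Z}, except with probability $200e^{-k}+4\eta^2$, we have both $Z_1q_1(G\setminus E_1)\le1/200$ and $Z_1\ge1/2$. Then $q_1(E_1)\ge0.99$. The argument for $q_2$ is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:truth}]
Fix $b$ and let $p(x)\propto w_b(x)$. We show that $p$ can almost be coupled to $q_b$ by one move, and then correct it slightly.

\emph{The coupling.} A \emph{line in direction $s$} is the set of $|\Sigma|$ points reachable from a given point by one move in direction $s$. For each $s$, these lines partition $G$. Fix such a line $\Lambda$.

For $x\in\Lambda$, split $u_b(x)$ and $v_b(s,x)$ into their entries at flats $\omega\not\ni s$ and their entries at flats $\omega\ni s$. The first part is the same vector $u_\Lambda$ in both cases, and it does not depend on $x\in\Lambda$. Thus
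\[
\cE(u_b(x))=\cE(u_\Lambda)Y_x,\qquad \cE(v_b(s,x))=\cE(u_\Lambda)Y'_x .
\]
Distinct points of $\Lambda$ differ at every flat containing $s$. So the pairs $(Y_x,Y_x')$ are independent of each other and of $\cE(u_\Lambda)$. Each of $Y_x,Y'_x$ has mean $1$ and variance at most $e^V$. It follows that
\[
\E\Big|\frac1{|\Sigma|}\sum_{x\in\Lambda}\big(\cE(u_b(x))-\cE(v_b(s,x))\big)\Big|\le2\sqrt{e^V/|\Sigma|}\le2\eta .
\]
Define two measures on pairs $(s,\Lambda)$, where $\Lambda$ is a line in direction $s$:
\[
\mu(s,\Lambda)=\frac1{D|G|}\sum_{x\in\Lambda}\cE(u_b(x)),\qquad
\nu(s,\Lambda)=\frac1{D|G|}\sum_{x\in\Lambda}\cE(v_b(s,x)).
\]
Summing the last bound gives $\E\|\mu-\nu\|_1\le2\eta$. The total masses are $Z_b$ and $Z_b'$, so \eqref{eq:Z} gives $\E\,\TV(\mu/Z_b,\nu/Z_b')\le2\eta$.

Draw two pairs from the standard maximal coupling of $\mu/Z_b$ and $\nu/Z'_b$. Draw $x$ from the first line with weights $\cE(u_b(\cdot))$. Draw $y$ from the second line, whose direction we call $s$, with weights $\cE(v_b(s,\cdot))$. Then $x\sim q_b$ and $y\sim p$. Let $q_b^\star$ be the law, given $\Gamma$, of the point that equals $y$ if the two pairs coincide and equals $x$ otherwise. This point is always within one move of $x$, which proves the first claim. Moreover,
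\begin{equation}\label{eq:corr}
\E\,\TV(q_b^\star,p)\le2\eta .
\end{equation}

\emph{The planted law.} Let $\mathsf P$ be the law of $(\Gamma,y_1,\dots,y_m)$ when the $y_i$ are IID from $p$, and let $\mathsf Q$ be the planted law. Let $\mathcal D$ be the event that no two $y_i$ share a cell. Take densities with respect to a standard Gaussian $\Gamma$ and independent uniform $y_i$. The density of $\mathsf P$ is $(Z_b')^{-m}\prod_iw_b(y_i)$. On $\mathcal D$ the vectors $v_b(s_i,y_i)$ are orthogonal. So, by \eqref{eq:tilt}, the density of $\mathsf Q$ is $\mathbf 1_{\mathcal D}\prod_iw_b(y_i)$ divided by the uniform probability of $\mathcal D$.

Hence $d\mathsf Q/d\mathsf P\ge(Z_b')^m\mathbf 1_{\mathcal D}$. Under $\mathsf P$ the marginal of $\Gamma$ is standard Gaussian, so
\[
\TV(\mathsf P,\mathsf Q)=\E_{\mathsf P}\Big(1-\frac{d\mathsf Q}{d\mathsf P}\Big)_+\le \mathsf P(\mathcal D^c)+m\,\E|Z_b'-1|\le\mathsf P(\mathcal D^c)+m\eta .
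\]
Since $\E[w_b(y)w_b(y')]\le e^V$ for all $y,y'$,
\[
\mathsf P(\mathcal D^c)\le\Pr[Z_b'<1/2]+4\binom m2e^V\frac{|\Omega|}{|\Sigma|}\le4\eta^2+2m^2\eta^2\le m\eta .
\]
By \eqref{eq:corr}, replacing $p$ with $q^\star_b$ changes $\mathsf P$ by at most $2m\eta$. The total is at most $4m\eta\le4m2^{-k}$.
\end{proof}

\subsection{The Communication Bound}
\begin{proof}[Proof of Lemma~\ref{lem:comm}]
By symmetry, suppose that the first input is shifted. For vectors $a,a'$, let $T_{a,a'}$ be the law of the transcript on the inputs $a+\gamma_1$ and $a'+\gamma_2$. The inputs that produce a given transcript $\tau$ form a product set, so
\[
T_{a,a'}(\tau)=F_\tau(a)\,K_\tau(a')
\]
for nonnegative functions $F_\tau,K_\tau$. Each is the Gaussian measure of a translated set, so it is smooth, and either positive everywhere or identically zero. Discard the transcripts of probability zero. Write $H(T,T')=\|\sqrt T-\sqrt{T'}\|_2$, and recall that $\TV\le H$.

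\emph{Step 1: from shifting one input to shifting both.} By the AM--GM inequality,
\begin{align*}
H^2(T_{a,a},T_{a',a})+H^2(T_{a,a'},T_{a',a'})
&=4-2\sum_\tau\sqrt{F_\tau(a)F_\tau(a')}\,\big(K_\tau(a)+K_\tau(a')\big)\\
&\le4-4\sum_\tau\sqrt{T_{a,a}(\tau)\,T_{a',a'}(\tau)}
=2H^2(T_{a,a},T_{a',a'}).
\end{align*}
In particular,
\begin{equation}\label{eq:pyth}
\TV(T_{a,a},T_{a',a})\le\sqrt2\,H(T_{a,a},T_{a',a'}).
\end{equation}

\emph{Step 2: the transcript has little Fisher information.} Let $\mu_\tau(a)$ be the conditional mean of $\gamma_1+\gamma_2$, given that the inputs $a+\gamma_1$ and $a+\gamma_2$ produce $\tau$. The gradient of $a\mapsto T_{a,a}(\tau)$ is $T_{a,a}(\tau)\mu_\tau(a)$. Define
\[
I_s(a)=\sum_\tau T_{a,a}(\tau)\,\ip{\mu_\tau(a)}{e_s}^2 .
\]
The derivative of $a\mapsto\sqrt{T_{a,a}}$ in direction $e_s$ has Euclidean norm $\frac12\sqrt{I_s(a)}$. Therefore
\begin{equation}\label{eq:path}
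H(T_{a,a},T_{a+he_s,\,a+he_s})\le\frac12\int_0^h\sqrt{I_s(a+te_s)}\,dt .
\end{equation}
For any vector $z$, Jensen's inequality gives
\[
e^{\ip z{\mu_\tau(a)}}\le\E\big[e^{\ip z{\gamma_1+\gamma_2}}\,\big|\,\tau\big]\le e^{\|z\|^2}/T_{a,a}(\tau).
\]
Taking $z=\mu_\tau(a)/2$ yields $\|\mu_\tau(a)\|^2\le4\ln(1/T_{a,a}(\tau))$. There are at most $2^B$ transcripts, so for every $a$,
\begin{equation}\label{eq:fisher}
\sum_sI_s(a)\le2\sum_\tau T_{a,a}(\tau)\|\mu_\tau(a)\|^2\le8B\ln2\le6B .
\end{equation}

\emph{Step 3: averaging over the shared component.} The path in \eqref{eq:path} depends on $s$, so we change measure before applying \eqref{eq:fisher}. For $0\le t\le h$, the density of $\theta\xi+te_s$ with respect to the law of $\theta\xi$ has second moment $e^{t^2/\theta^2}$. By Cauchy--Schwarz, and then concavity of the square root,
\[
\frac1D\sum_s\E\sqrt{I_s(\theta\xi+te_s)}\le e^{h^2/(2\theta^2)}\,\frac1D\sum_s\sqrt{\E I_s(\theta\xi)}\le e^{h^2/(2\theta^2)}\sqrt{6B/D}.
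\]
By convexity, the distance in the lemma is at most $\frac1D\sum_s\E\,\TV(T_{\theta\xi,\theta\xi},T_{\theta\xi+he_s,\theta\xi})$. By \eqref{eq:pyth}, \eqref{eq:path}, and the last display, this is at most $\sqrt3\,h\,e^{h^2/(2\theta^2)}\sqrt{B/D}$.
\end{proof}

\subsection{The Theorem and Its Corollaries}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\iota$ from Lemma~\ref{lem:embed} and identify $G$ with its image. Draw $\Gamma$ and an independent uniform $b\in\{1,2\}$, and consider $(q_1,q_2,q_b^\star)$. By Lemmas~\ref{lem:embed}, \ref{lem:far}, and~\ref{lem:truth}, this is a $\rho$-clear instance with answer $b$, except with probability $O(2^{-k})$. The models lie in the log-linear family with feature map $\phi$, which has $|\Omega||\Sigma|\le2^{r(k+1)+1040kL^3}\le 2^{Ck8^r}$ parameters.

Consider a protocol with $m,B\le2^{k/8}$. The model $q_i$ is a function of $\alpha_i$, so we may give $\alpha_i$ to owner $i$. We first analyze the protocol under the planted law with answer $b$. Fix the random string and the points $y_1,\dots,y_m$, whose law does not depend on $b$. The inputs are then
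\[
\alpha_i=\theta\xi'+\gamma_i'+\lambda\theta^2\sum_{j=1}^m\phi(y_j)+\mathbf 1\{i=b\}\,\lambda\sum_{j=1}^m\psi_{s_j}(y_j),
\]
where $\xi',\gamma_1',\gamma_2'$ are independent standard Gaussian vectors, independent of the $s_j$.

Let $\Pi_{b,j}$ be the law of the transcript when only the first $j$ terms of the last sum are kept. Then $\Pi_{1,0}=\Pi_{2,0}$. To compare $\Pi_{b,j}$ with $\Pi_{b,j-1}$, condition on $s_1,\dots,s_{j-1}$ and absorb all fixed vectors into the protocol. Set
\[
e_s=\frac{\psi_s(y_j)}{\sqrt{L-1}},\qquad h=\lambda\sqrt{L-1}.
\]
By \eqref{eq:gram}, the $e_s$ are unit vectors whose Gram matrix has operator norm $D/(D-1)\le2$. So Lemma~\ref{lem:comm} applies. We have $h\le3\sqrt k\,L$ and $h^2/(2\theta^2)\le k/16$. Summing over $j$, and using $L\le2^{k/16}$,
\[
\TV(\Pi_{b,m},\Pi_{b,0})\le6m\sqrt k\,L\,e^{k/16}\sqrt{B/D}\le6\sqrt k\;2^{-0.15k}.
\]
Thus, under the planted laws, the protocol outputs $b$ with probability at most $\frac12+6\sqrt k\,2^{-0.15k}$.

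By Lemma~\ref{lem:truth}, passing to the true law adds at most $4m2^{-k}$. Conditioning on the event of Lemma~\ref{lem:far} adds $O(2^{-k})$. For large $k$ the result is at most $\frac12+2^{-k/8}$. It is an average over $\rho$-clear instances, so the same bound holds on one of them.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wass}]
In a $\rho$-clear instance, every coupling of $q_1$ and $q_2$ gives mass at least $0.98$ to $E_1\times E_2$. So $W_p(q_1,q_2)\ge0.245$. The correct model is at distance at most $\rho$ from $q^\star$, and the other is at distance at least $0.245-\rho$. If $\rho\le1/(50c)$, then $0.245-\rho>c\rho+1/5$, and a $(c,1/5)$-evaluator must find the answer with probability at least $2/3$. It remains to choose $k$ and $r$ in Theorem~\ref{thm:main}.

For the first claim, take $r=\lceil\log(50Cc)\rceil$ and $k=\lceil8n^{1/(r+2)}\rceil$. Then
\[
Ck16^r\sum_{i\le r}\binom ki\le Ck16^r(k+1)^r=O_c\big(n^{(r+1)/(r+2)}\big),
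\]
which is at most $n$ for large $n$. The theorem rules out cost $2^{n^{1/(r+2)}}$.

For the second claim, take $k=\lceil8A\log n\rceil$ and $r=\lfloor\zeta\log n\rfloor$, where $\zeta=2\beta/\log A$. Then
\[
16^r\sum_{i\le r}\binom ki\le(16ek/r)^r=n^{\zeta\log(128eA/\zeta)+o(1)}.
\]
If $\beta$ is a small enough absolute constant, then for large $n$ this is at most $\sqrt n$, and $r\le k/16$. The theorem rules out cost $n^A$ with $\rho=C2^{-r}=O(n^{-\zeta})$. For large $n$, this $\rho$ is at most $1/(50c)$ with $c=n^{\zeta/2}$.

For the third claim, take $r$ as in the first claim, any large $k$, and any admissible $n$. Since $8^r=O(c^3)$ and $P\le2^{Ck8^r}$, we have $2^{k/8}\ge P^{\beta/c^3}$ for a small enough absolute $\beta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
Choose $\rho\le1/20$ such that $W_\infty(q,q^\star)\le\rho$ implies $f(q,q^\star)\le\varepsilon_0/(3c)$. In a $\rho$-clear instance with answer $b$, the ground truth gives mass at least $0.99$ to the $\rho$-neighborhood of $E_b$. This neighborhood is at distance at least $1/5$ from $E_{3-b}$. Hence
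\[
f(q_{3-b},q^\star)\ge\varepsilon_0>c\,f(q_b,q^\star)+\varepsilon_0/2,
\]
and an evaluator must find $b$. Apply Theorem~\ref{thm:main} with $r=\lceil\log(C/\rho)\rceil$ and $k=\lceil8n^{1/(r+2)}\rceil$, as in the previous proof.
\end{proof}

\section{Proofs From Section~\ref{sec:pos}}
\begin{proof}[Proof of Proposition~\ref{prop:tv}]
Let $\tilde q_i(x)$ be $q_i(x)$ rounded down to a multiple of $\varepsilon2^{-n}/8$, and let $S=\{x:\tilde q_1(x)>\tilde q_2(x)\}$. Then $q_1(S)-q_2(S)\ge\TV(q_1,q_2)-\varepsilon/8$.

Each owner sends $O(1/\varepsilon^2)$ samples from its model. Both then send their rounded probabilities of all these samples and of $O(1/\varepsilon^2)$ test points. With probability at least $2/3$, this gives estimates of $q_1(S)$, $q_2(S)$, and $q^\star(S)$ within $\varepsilon/16$. Output the index $i$ whose estimate is closer to that of $q^\star(S)$, and let $j$ be the other index. Then
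\begin{align*}
\TV(q_i,q^\star)&\le\TV(q_j,q^\star)+|q_i(S)-q^\star(S)|+|q_j(S)-q^\star(S)|+\varepsilon/8\\
&\le\TV(q_j,q^\star)+2|q_j(S)-q^\star(S)|+3\varepsilon/8\ \le\ 3\,\TV(q_j,q^\star)+\varepsilon .
\end{align*}
The claim for $W_1$ follows from $W_1\le\TV\le nW_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:base}]
Replacing $\cF$ by its closed symmetric convex hull does not change $d_\cF$. Work in $L_2(\pi)$. Let $a_i=q_i/\pi$ and $R=M/\varepsilon$. Owner $i$ computes a function $g_i\in R\cF$ nearest to $a_i$. By convexity,
\begin{equation}\label{eq:proj}
\ip{a_i-g_i}{g-g_i}\le0\qquad\text{for all }g\in R\cF .
\end{equation}
So every $g\in\cF$ satisfies
\[
|\ip{a_i-g_i}{g}|\le\frac{\ip{a_i-g_i}{g_i}}R\le\frac{\|a_i\|^2}{4R}\le\frac\varepsilon4 .
\]
Let $\Delta=g_1-g_2$. Then $\varepsilon\le d_\cF(q_1,q_2)\le\|\Delta\|+\varepsilon/2$, so $\|\Delta\|\ge\varepsilon/2$. Adding \eqref{eq:proj} for $(i,g)=(1,g_2)$ and $(i,g)=(2,g_1)$ gives
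\[
\E_{q_1}\Delta-\E_{q_2}\Delta=\ip{a_1-a_2}{\Delta}\ge\|\Delta\|^2\ge\varepsilon^2/4 .
\]
On the other hand, $\Delta\in2R\cF$, so $|\E_{q^\star}\Delta-\E_{q_b}\Delta|\le2R\,d_\cF(q_b,q^\star)\le\varepsilon^2/16$.

The owners exchange $O(R^2/\varepsilon^4)$ samples, together with rounded values of $g_1$ and $g_2$ on these samples and on as many test points. With probability at least $2/3$, this estimates the three means of $\Delta$ within $\varepsilon^2/64$. The estimate for $q^\star$ is then within $3\varepsilon^2/32$ of the estimate for $q_b$, and at least $5\varepsilon^2/32$ from the other one. Choosing the closer model finds $b$.
\end{proof}

\end{document}
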